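\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\sub}{sub}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Cov}{Cov}

\title{The Size-Uniform Expressive Power of Graph Neural Networks\\ with Random Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine what a single message-passing graph neural network with random node features can compute on bounded-degree graphs of all sizes. Such networks are universal when the number of nodes is fixed, but the approximating network grows with the graph. We study permutation-equivariant neural networks (PENNs) with a global sum readout in every layer and with piecewise linear, possibly discontinuous, components with rational coefficients. We prove that one such network decides a graph property with bounded error if and only if the property is a Boolean combination of polynomial inequalities in subgraph counts. A bounded function can be approximated across all sizes if and only if it is a uniform limit of step functions defined by such inequalities.
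For ReLU networks with arbitrary real weights, and targets that are insensitive to the addition of small components, we show that approximability is equivalent to continuity in the subgraph densities. We also show that no single ReLU network decides whether a graph contains a triangle.
\end{abstract}

\section{Introduction}

A message-passing graph neural network (GNN) has one finite set of weights and accepts graphs of every size. Without further input, it distinguishes no more graphs than the 1-Weisfeiler--Leman test \citep{xu2019,morris2019}. A simple remedy is to attach an independent random number to each node \citep{sato2021}. Together with a global readout, this makes GNNs universal on graphs of a given size \citep{abboud2021,puny2020}. \citet{gonon2026} prove a general theorem of this kind, with approximation rates, for \emph{permutation-equivariant neural networks} (PENNs).

These theorems provide a different network for each size $N$. In the rate theorem of \citet{gonon2026}, the readout stores the whole graph in a vector whose dimension is of order $N^4$. They therefore do not say what random features do for one network that is applied to larger and larger graphs. \citet{nerem2026} recently asked which functions can be approximated in this \emph{size-uniform} sense. They found a target that cannot, assuming that the Lipschitz constant of the network does not grow with $N$. That assumption excludes global sum readouts, on which the universality proofs rest. To our knowledge, no characterization was known.

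As our first contribution, we answer the question for graphs of bounded degree and PENNs with rational piecewise linear components, with no bound on depth, width or Lipschitz constant (Theorems~\ref{thm:properties} and~\ref{thm:functions}):
\begin{quote}
A property is decided with bounded error by a single network with random features if and only if it is a Boolean combination of polynomial inequalities in subgraph counts.
\end{quote}
Random features and subgraph counts are usually presented as competing ways to strengthen GNNs. Across all sizes, the first gives exactly the information contained in the second. A network can test whether the number of triangles equals the square of the number of $4$-cycles. No network decides connectivity, planarity, or the parity of the number of nodes. Averaging over the random features does not enlarge the class of approximable functions.

As our second contribution, we treat ReLU networks with arbitrary real weights. Among targets that change little when small components are added, they approximate precisely the continuous functions of subgraph densities (Theorem~\ref{thm:relu}). Exact counting requires a discontinuous component. In fact, no single ReLU network detects a triangle in graphs of all sizes (Theorem~\ref{thm:triangle}), although this task is the usual illustration of random features.

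The main difficulty is the upper bound. A readout is an exact sum of $N$ terms, it carries an unbounded number of bits, and it is sent back to nodes that reuse the same random features. It can also contain information that no bounded subgraph count reveals (Remark~\ref{rem:cfi}). We observe that readouts select the linear pieces of the local maps only through finitely many thresholds. An integrality argument shows that each threshold either saturates or depends on the features of boundedly many nodes. The remaining randomness obeys a central limit theorem, and the resulting Gaussian probabilities can be approximated by polynomial conditions on the counts.

Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:networks} describes the networks and earlier work. Section~\ref{sec:main} contains the characterization and Section~\ref{sec:relu} the results on ReLU networks. Section~\ref{sec:conclusion} concludes. The appendices prove the upper bound and give the network constructions.

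\section{Notation and Domain of Graphs}\label{sec:notation}

\paragraph{Notation}
We write $[k]=\{1,\dots,k\}$. Let $\K$ be a subfield of $\R$. A subset of $\R^k$ is \emph{semialgebraic over $\K$} if it is a finite Boolean combination of sets $\{Q>0\}$, where each $Q$ is a polynomial with coefficients in $\K$. It is \emph{polyhedral} if all these polynomials have degree at most one. By the Tarski--Seidenberg theorem, projections of semialgebraic sets over $\K$ are semialgebraic over $\K$ \citep[Chapter~2]{basu2006}.

A map is \emph{piecewise linear} (\emph{piecewise polynomial}) over $\K$ if its domain splits into finitely many polyhedral sets over $\K$, on each of which it is affine (polynomial) with coefficients in $\K$. Continuity is not required. Piecewise linear maps are closed under sums and composition.

\paragraph{The Domain of Graphs}
Fix integers $\Delta\ge2$ and $d\ge1$. Let $\G$ be the class of nonempty finite simple undirected graphs of maximum degree at most $\Delta$ in which every node $v$ has a color $x_v\in[d]$. Isomorphisms and subgraphs respect colors, and all properties and functions on $\G$ are invariant under isomorphism. We write $N=|G|$ for the number of nodes, $\mathcal N(v)$ for the neighbors of $v$, $G+H$ for a disjoint union, and $kG$ for $k$ disjoint copies of $G$.

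The \emph{$r$-ball} $B_r(v)$ is the subgraph induced on the nodes within distance $r$ of $v$, rooted at $v$. Its isomorphism class is the \emph{$r$-type} of $v$. There are finitely many $r$-types. Let $\nu_\tau(G)$ be the number of nodes of type $\tau$, and let $\nu_r(G)$ be the vector of these numbers over all $r$-types. For a connected graph $K$, let $\sub(K,G)$ be the number of subgraphs of $G$ isomorphic to $K$.

\begin{definition}\label{def:count}
A property $\mathcal P\subseteq\G$ is \emph{count-definable} if it is a finite Boolean combination of conditions
\[
Q\big(\sub(K_1,G),\dots,\sub(K_k,G)\big)>0,
\]
where $Q$ is a polynomial with integer coefficients and $K_1,\dots,K_k$ are connected. A \emph{count step function} is a function $\G\to\R$ with finitely many values and count-definable level sets.
\end{definition}

The next lemma shows that one may use the numbers $\nu_\tau$ in this definition instead.

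\begin{lemma}\label{lem:balls}
The functions $\sub(K,\cdot)$, with $K$ connected, and the functions $\nu_\tau$, with $\tau$ of any radius, have the same linear span over $\Q$.
\end{lemma}
\begin{proof}
If $|K|\le r+1$, every copy of $K$ through $v$ lies in $B_r(v)$. So $|K|\sub(K,\cdot)$ is an integer combination of the entries of $\nu_r$.

Conversely, let $\tau$ be an $r$-type. Call a connected rooted graph in $\G$ small if all its nodes are within distance $r$ of the root. By induction on the number of edges, choose integers $a(K)$ such that $\sum_{K'}a(K')=\mathbf 1\{K\cong\tau\}$ for each small $K$. Here $K'$ runs over the small subgraphs of $K$ with the same root. The small subgraphs of $G$ rooted at $v$ are those of $B_r(v)$. Summing over $v$ expresses $\nu_\tau$ through subgraph counts.
\end{proof}

\section{Message-Passing GNNs and Random Node Features}\label{sec:networks}

We use the multi-layer form of the architecture in \citet{herzig2018} and \citet{gonon2026}. The random features $R_v$ are independent and uniform on $[0,1]^{d_r}$, where $d_r$ is part of the network.

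\begin{definition}\label{def:penn}
A \emph{PENN over $\K$} with $L$ layers consists of maps $\phi_t,\psi_t,\alpha_t,\rho_t$, $t\in[L]$, and a real-valued map $\omega$, all piecewise linear over $\K$. Starting from $h_v^0=(x_v,R_v)$, it computes
\begin{align*}
S_t&=\sum_{v}\alpha_t\Big(h_v^{t-1},\sum_{w\in\mathcal N(v)}\psi_t(h_v^{t-1},h_w^{t-1})\Big),\\
h_v^t&=\rho_t\Big(h_v^{t-1},\sum_{w\in\mathcal N(v)}\phi_t(h_v^{t-1},h_w^{t-1}),\,S_t\Big),
\end{align*}
and returns $F(G,R)=\omega(S_L)$. The vectors $S_t$ are the \emph{readouts}. The PENN is \emph{rational} if $\K=\Q$. It is a \emph{ReLU PENN} if all components are feedforward ReLU networks with real weights.
\end{definition}

\begin{remark}
The components of a rational PENN may be ReLU or leaky ReLU networks with floating-point weights. They may contain hard gates $(y,b)\mapsto y\mathbf 1\{b>0\}$, and any activation whose input and output are rounded to a finite set of rationals. Means over neighbors are covered because degrees are bounded. A global mean $S/N$ rounded to a finite set of rationals is covered too, since it is found by comparing $S$ with multiples of $N$.
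\end{remark}

\begin{definition}
A PENN \emph{decides} $\mathcal P\subseteq\G$ if $\Prob(F(G,R)>0)$ is at least $2/3$ for all $G\in\mathcal P$ and at most $1/3$ for all other $G\in\G$. A function $f:\G\to\R$ is \emph{size-uniformly approximable} by a class of PENNs if, for all $\varepsilon,\delta>0$, some member of the class satisfies
\[
\Prob\big(|F(G,R)-f(G)|\le\varepsilon\big)\ge1-\delta\qquad\text{for all }G\in\G .
\]
\end{definition}

\paragraph{Related literature}
\citet{sato2021} show that, on bounded-degree graphs, random features let each node recognize its neighborhood with high probability. Our constructions build on this idea. \citet{kanatsoulis2024} count cycles through expected outputs on random inputs, and \citet{bouritsas2023} supply subgraph counts as input. These results describe things that networks can do. They give no upper bound on the power of random features.

The closest work is \citet{nerem2026}. Under a size-independent Lipschitz bound, they reduce continuous features to finitely many random colors, disprove size-uniform universality, and implement color coding. Other regimes lead to much larger classes. \citet{grohe2023} relates polynomial-size families of GNNs with random features to threshold circuits. \citet{rosenbluth2025} show that recurrent GNNs with random features simulate polynomial-time algorithms on connected graphs. Logical descriptions of a single deterministic GNN were obtained by \citet{barcelo2020} and \citet{benedikt2024}. \citet{soeteman2026} study networks whose answer must be the same for every assignment of identifiers, whereas our networks may err.

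Our upper bound is an analogue of the locality theorem for first-order logic \citep{hanf1965,fagin1995}. The division of neighborhood types into rare and frequent ones comes from that area; see, for instance, \citet{grange2023}. The idea of approximating volumes of semialgebraic sets by semialgebraic conditions appears in \citet{koiran1995}.

\section{Size-Uniform Expressive Power of PENNs with Random Node Features}\label{sec:main}

\subsection{Characterization Result}

We state the result first for properties and then for real-valued targets.

\begin{theorem}\label{thm:properties}
For $\mathcal P\subseteq\G$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item Some rational PENN decides $\mathcal P$.
\item $\mathcal P$ is count-definable.
\item Some rational PENN returns $\mathbf 1_{\mathcal P}(G)$ almost surely for every $G\in\G$.
\end{enumerate}
\end{theorem}
\begin{proof}
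Assume (i). By Proposition~\ref{prop:tame}, there is a count step function $s$ that is uniformly within $1/7$ of $G\mapsto\Prob(F(G,R)>0)$. Then $\mathcal P=\{s>1/2\}$, which gives (ii). Proposition~\ref{prop:construct} shows that (ii) implies (iii), and (iii) clearly implies (i).
\end{proof}

\begin{theorem}\label{thm:functions}
For a bounded function $f:\G\to\R$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $f$ is size-uniformly approximable by rational PENNs.
\item For every $\varepsilon>0$, some rational PENN with bounded $\omega$ has $\sup_{G}|\E F(G,R)-f(G)|\le\varepsilon$.
\item $f$ is a uniform limit of count step functions.
\end{enumerate}
\end{theorem}
\begin{proof}
To obtain (ii) from (i), truncate the output to an interval with integer endpoints that contains the range of $f$. Next, if $|F|\le b$ for an integer $b$, then $\E F$ is within $1/k$ of
\[
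-b+\frac1k\sum_{i=0}^{2bk-1}\Prob\big(F+b-i/k>0\big).
\]
Proposition~\ref{prop:tame} applies to each term, so (ii) implies (iii). Finally, the step functions in (iii) may be given rational values, and Proposition~\ref{prop:construct} yields (i).
\end{proof}

Condition (ii) is the notion of approximation in \citet{nerem2026}. It also describes the limit of the averaged PENNs of \citet{gonon2026}.

\begin{remark}
Both theorems extend to node-level targets $f(G,v)$, read from the states $h_v^L$. Regard $v$ as marked by an additional color. One further layer moves the state of the marked node to the readout, so Proposition~\ref{prop:tame} applies. Conversely, marking $v$ changes $\nu_r(G)$ by a vector that depends only on the $2r$-type of $v$. A count step function of the marked graph is therefore one of finitely many count step functions of $G$, selected by that type. Each node can evaluate it in the construction of Proposition~\ref{prop:construct}.
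\end{remark}

\paragraph{Discussion}
The characterization has several consequences.
\begin{itemize}
\item Every finite set of graphs is count-definable, which recovers universality at fixed size on $\G$. By Hanf's theorem, every first-order property is count-definable as well.
\item No rational PENN decides connectivity, bipartiteness, Hamiltonicity, or the existence of a perfect matching. For large odd $k$, the cycle $C_{2k}$ has all these properties, $2C_k$ has none, and both have the same vector $\nu_r$. For $\Delta\ge3$, long subdivisions of $K_{3,3}$ and of the triangular prism rule out planarity.
\item No rational PENN decides whether $N$ is even. On edgeless graphs of one color, a count-definable property is eventually constant in $N$.
\item Bounded error can always be reduced to zero error, by a network that is correct for every assignment of distinct identifiers.
\end{itemize}

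\subsection{The Role of the Assumptions}

\begin{remark}\label{rem:cfi}
The upper bound fails if $\omega$ may be a cosine. We use a version of the graphs of \citet{cai1992}, with $\Delta=5$ and two colors. Take a connected cubic graph $B$ with a bit $t_v$ at each node. For each edge $e$, create two adjacent red nodes $e^0,e^1$. For each node $v$ and each assignment $s$ of bits to its three edges with $\sum_e s_e\equiv t_v \pmod 2$, create a blue node $(v,s)$ adjacent to the nodes $e^{s_e}$.

Exchanging $e^0$ and $e^1$ flips $t_v$ at both ends of $e$. Hence any two choices of $t$ give isomorphic graphs after the blue nodes over one node of $B$ are deleted, and the isomorphism respects the underlying nodes of $B$. Group the copies of a pattern by the set of nodes of $B$ below their blue nodes. It follows that the counts of patterns with fewer than $|B|$ nodes do not depend on $t$.

Now let $e^{b_e}$ be the node of its pair with the larger random feature, and let each blue node count its neighbors of this kind modulo $2$. At $(v,s)$ the result is $1+t_v+\sum_{e\ni v}b_e \bmod 2$. There are four blue nodes over each $v$, and $|B|$ is even. So the sum $S$ of these results satisfies $\cos(\pi S/4)=(-1)^{\sum_v t_v}$ almost surely. A single scalar readout thus contains a global invariant, which by Proposition~\ref{prop:tame} no fixed number of further rational layers can extract.
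\end{remark}

\begin{remark}
The degree bound is also needed. A deterministic network can test whether some degree exceeds the number of isolated nodes. By Prouhet's classical construction, $\{2,\dots,2^{k+1}+1\}$ splits into two halves with equal power sums up to order $k$. Form the two forests of stars with these numbers of leaves, and add $2^{k+1}$ isolated nodes to each. They have the same counts of connected patterns with at most $k$ edges, but only one of them passes the test.
\end{remark}

\section{ReLU Networks with Real Weights}\label{sec:relu}

Call $f:\G\to\R$ \emph{stable} if for every $\varepsilon>0$ there is $\eta>0$ such that $|f(G+K)-f(G)|\le\varepsilon$ whenever $|K|\le\eta|G|$. Examples are the matching number, the independence number and the maximum cut, each divided by $N$. For stable targets we need neither rational weights nor discontinuities.

\begin{theorem}\label{thm:relu}
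For a bounded stable function $f:\G\to\R$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $f$ is size-uniformly approximable by ReLU PENNs.
\item $f$ is size-uniformly approximable by PENNs over $\R$.
\item $f$ is a uniform limit of polynomials in $1/|G|$ and the densities $\sub(K,G)/|G|$ of connected graphs $K$.
\end{enumerate}
\end{theorem}

Condition (iii) says that $f$ converges along every sequence of growing graphs that converges in the sense of \citet{benjamini2001}. This is the usual notion of a testable parameter \citep{elek2010}.

\begin{proof}
Clearly (i) implies (ii), and Proposition~\ref{prop:reluconstruct} shows that (iii) implies (i).

Assume (ii). Map $G$ to the point $(1/|G|,(\nu_\tau(G)/|G|)_\tau)$ of a countable product of unit intervals, with $\tau$ running over all radii. This point determines $G$. By the Stone--Weierstrass theorem and Lemma~\ref{lem:balls}, it suffices to show that $f$ extends continuously to the closure of the image. So let $(G_n)$ and $(H_n)$ converge to the same point. We must show that $f(G_n)-f(H_n)\to0$. If the sizes stay bounded, the graphs are eventually isomorphic. Assume that the sizes tend to infinity.

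Fix $\varepsilon>0$, let $\eta$ be given by stability, and take a PENN that is within $\varepsilon$ of $f$ with probability at least $3/4$. Let $L$ be its depth and $\K$ the countable field generated by its coefficients. Let $W$ be the real span of all vectors $\nu_{3L}(G)$, and choose $K_1,\dots,K_k\in\G$ such that the vectors $\nu_{3L}(K_i)$ form a basis of $W$. We use coordinates in this basis. Let $x\in W$ be the limit of $\nu_{3L}(G_n)/|G_n|$. Choose $\eta_i>0$ with $\sum_i\eta_i|K_i|\le\eta$ such that no nonzero polynomial over $\K$ on $W$ vanishes at
\[
x'=x+\sum_i\eta_i\,\nu_{3L}(K_i).
\]
Almost every choice works, because $\K$ is countable.

Let $G_n'$ be $G_n$ together with $\lfloor\eta_i|G_n|\rfloor$ copies of each $K_i$, and define $H_n'$ likewise. Every $2L$-type that occurs in $\G$ occurs in some $K_i$, so its count tends to infinity along both new sequences. Also, $\nu_{3L}(G_n')=|G_n|(x'+o(1))$, and similarly for $H_n'$. Hence each nonconstant polynomial over $\K$ on $W$ diverges along both sequences, with the sign that its top-degree part has at $x'$. The sequences are thus matched in the sense of Definition~\ref{def:matched}. Proposition~\ref{prop:compare} gives
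\[
\Prob(F(G_n',R)>y)-\Prob(F(H_n',R)>y)\to0\qquad\text{for every }y\in\Q .
\]
If $f(G_n')$ and $f(H_n')$ had limits more than $2\varepsilon$ apart along a subsequence, a rational $y$ near the midpoint would contradict this. By stability, $\limsup_n|f(G_n)-f(H_n)|\le4\varepsilon$.
\end{proof}

Containing a triangle is count-definable, but it is not stable. The next result shows that Theorem~\ref{thm:properties} does need discontinuous components.

\begin{theorem}\label{thm:triangle}
No ReLU PENN decides whether a graph contains a triangle, even on $2$-regular graphs.
\end{theorem}
\begin{proof}
We use the notation of Appendix~\ref{app:upper}. Suppose that such a network exists, and let $G_n=nC_6$. Consider an auxiliary run on $(n+1)C_6$ in which the last two hexagons enter each readout with weight $1/2$. If each of them carries the features of a triangle, repeated twice, this run reproduces the run on $(n-1)C_6+2C_3$. It therefore accepts with probability at least $2/3$.

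Replace the features $x$ on these two hexagons by $(1-\eta)x+\eta R'$, with fresh uniform features $R'$. The output is continuous in $\eta$. By Fatou's lemma there is $\eta=\eta_n\in(0,1)$ for which the run still accepts with probability at least $3/5$.

Lemma~\ref{lem:normal} holds for the auxiliary run, with a correspondingly weighted sum $T'(c)$. The sequence $(G_n)$ is matched with itself over $\R$, since it has no rare nodes and a polynomial in $n$ is constant or divergent. By Lemma~\ref{lem:clt}(a) applied to $G_1$, the contribution of one hexagon to $T(c)$ lies in a fixed coset of $V(c)$ for Lebesgue-almost all features. The perturbed features have a density. So if both runs use the same features on the first $n-1$ hexagons, then $T'(c)-T(c)$ is bounded and lies in $V(c)$ almost surely.

Hence Lemma~\ref{lem:clt} also holds for $T'(c)$, with the $m_n$ and $\Sigma_n$ of $G_n$. The proof of Proposition~\ref{prop:compare} uses nothing else about the law of $T(c)$. It shows that the acceptance probabilities of the two runs differ by $o(1)$. This is impossible, because $G_n$ is accepted with probability at most $1/3$.
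\end{proof}

\section{Conclusion}\label{sec:conclusion}

At a fixed size, random features make PENNs universal. For one rational network on bounded-degree graphs of all sizes, they provide subgraph counts and nothing further, however many readouts the network has. A task that is not determined by such counts calls for a different resource, such as growing width, recurrence, or precomputed global features.

Some cases remain open. Theorems~\ref{thm:properties} and~\ref{thm:functions} do not cover irrational weights, smooth activations in exact arithmetic, or unrounded mean readouts between layers. For ReLU networks we have a full characterization only among stable targets. Graphs of unbounded degree will require a richer family of statistics.

\appendix

\section{Auxiliary Results for the Upper Bound}\label{app:upper}

Throughout this appendix, fix a PENN over $\K$ with $L$ layers and write
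\[
p(G)=\Prob(F(G,R)>0),\qquad \nu=\nu_{3L}.
\]
We first separate the local randomness from the feedback of the readouts.

\begin{lemma}\label{lem:normal}
There are integers $J,\ell,\kappa$, polynomials $P_1,\dots,P_J$ on $\R^\ell$, a semialgebraic set $\mathcal A\subseteq\R^\ell$, and bounded piecewise linear maps $g_\tau(x;c)\in\R^\ell$, all over $\K$, with the following properties. The map $g_\tau$ takes the random features $x$ on a ball of $L$-type $\tau$ and a vector $c\in\R^J$, and it is invariant under the automorphisms of $\tau$. Put
\[
T(c)=\sum_v g_{\tau(v)}(R_{B_L(v)};c),
\]
and let $\clip$ denote truncation to $[-\kappa,\kappa]$.
\begin{enumerate}[label=(\roman*)]
\item $P_j(T(c))$ depends on $c$ only through $c_1,\dots,c_{j-1}$. Hence the equations $c_j=\clip P_j(T(c))$, $j\in[J]$, have a unique solution $c^*=c^*(G,R)$.
\item $F(G,R)>0$ if and only if $T(c^*)\in\mathcal A$.
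\end{enumerate}
\end{lemma}
\begin{proof}
Regard $z=(S_1,\dots,S_{t-1})$ as a free variable. The summand of $v$ in $S_t$ is then a piecewise linear function of $x=R_{B_L(v)}$ and $z$. This function depends only on $t$ and the $L$-type $\tau$ of $v$, and it is invariant under the automorphisms of $\tau$. Its affine piece is determined by the outcomes ($<$, $=$ or $>$) of finitely many comparisons between an affine form $\mu_j(x)$ and a linear form $\lambda_j(z)$.

Number the comparisons for all $t$ and $\tau$ by $j\in[J]$, in order of increasing $t$. The features $x$ lie in a unit cube, so we can choose $\kappa$ larger than every $|\mu_j(x)|$. Replacing $\lambda_j(z)$ by $\clip\lambda_j(z)$ then changes no outcome.

For arbitrary $c$, compare $\mu_j(x)$ with $c_j$ for the indices $j$ that belong to $(t,\tau)$. Write the selected piece as $a_{t,\tau}(x;c)+b_{t,\tau}(x;c)z$, and take it to be zero if these outcomes belong to no piece. Average $a_{t,\tau}$ and $b_{t,\tau}$ over the automorphisms of $\tau$. When $c_j=\clip\lambda_j(z)$ for these indices, the averaged expression still equals the summand, by invariance. Let $g_\tau$ list the averaged coefficients for all $t$. They are bounded, since $c$ only selects among finitely many pieces.

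Now $T(c)$ has blocks $(a_t,b_t)_{t\in[L]}$. The recursion $S_t=a_t+b_t\cdot(S_1,\dots,S_{t-1})$ expresses each $S_t$ as a polynomial in the first $t$ blocks. Substituting these polynomials into $\lambda_j$ defines $P_j$, and substituting them into $\omega(S_L)>0$ defines $\mathcal A$. Claim (i) follows from the numbering, and (ii) follows by induction on $t$.
\end{proof}

We need three elementary facts about polynomials. Norms of polynomials refer to their coefficient vectors.

\begin{lemma}\label{lem:elementary}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Integrating one variable over $[0,1]$ preserves the class of piecewise polynomial functions over $\K$.
\item Let $f_n$ be polynomials of bounded degree with coefficients in $q^{-1}\mathbb Z$, for a fixed integer $q$. Along a subsequence, either $f_n$ does not depend on $n$, or $|f_n(u)|\to\infty$ for almost every $u$.
\item Let $Y_n$ converge in law to a standard Gaussian vector $Z$, and let $Q_{n,1},\dots,Q_{n,k}$ be real polynomials of bounded degree. The total variation distance between the laws of their sign vectors at $Y_n$ and at $Z$ tends to zero. If $\|Q_{n,1}\|\to\infty$, then $|Q_{n,1}(Y_n)|\to\infty$ in probability.
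\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $x$ be the variable of integration and $y$ the others. The hyperplanes that involve $x$ have the form $x=\lambda_i(y)$. Partition the $y$-space by the remaining hyperplanes and by the order of $0$, $1$ and the $\lambda_i(y)$. On each part, we integrate polynomials between affine limits.

(b) If the norms are bounded, there are finitely many possibilities for $f_n$. Otherwise, along a subsequence, $\|f_n\|\to\infty$ and $f_n/\|f_n\|$ converges to a nonzero polynomial. The limit is nonzero almost everywhere.

(c) Every subsequence has a further subsequence along which, for each $i$, either $Q_{n,i}=0$ or $Q_{n,i}/\|Q_{n,i}\|\to Q_i\neq0$. For the indices of the second kind, the normalized values at $Y_n$ and at $Z$ both converge jointly in law to $(Q_i(Z))_i$. These limits are almost surely nonzero, which gives both claims.
\end{proof}

\begin{definition}\label{def:matched}
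Two sequences $(G_n)$ and $(H_n)$ in $\G$ are \emph{matched} if the following hold.
\begin{enumerate}[label=(M\arabic*)]
\item Certain $2L$-types, called \emph{frequent}, have counts that tend to infinity along both sequences. Nodes of any other $2L$-type are \emph{rare}. Let $U_j$ be the set of nodes within distance $2Lj$ of a rare node. The \emph{core}, which is the subgraph induced on $U_{J+3}$ with the rare nodes marked, is the same finite graph for all $G_n$ and $H_n$. It may be empty.
\item Every polynomial over $\K$ has the same sign at $\nu(G_n)$ and $\nu(H_n)$ for large $n$.
\item Either $\K=\Q$, or there are no rare nodes and, along each sequence, every polynomial over $\K$ in $\nu$ is constant or tends to $\pm\infty$.
\end{enumerate}
\end{definition}

Fix two matched sequences. We identify their cores and the random features on them.

Resampling $R_v$ changes $T(c)$ by a v. ector $D_v$ that depends only on the features in $B_{2L}(v)$ and on the new value. For deterministic $c$, its law depends only on the $2L$-type $\sigma$ of $v$. Define
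\[
\Gamma_\sigma(c)=\E[D_vD_v^{\top}],\qquad
\Gamma(c)=\sum_{\sigma\text{ frequent}}\Gamma_\sigma(c),\qquad
V(c)=\operatorname{range}\Gamma(c).
\]
By Lemma~\ref{lem:elementary}(a), $\Gamma$ is piecewise polynomial over $\K$.

Let $0\le j\le J$, and let $u$ denote the features on $U_{j+1}$. For every graph $G$ in either sequence,
\begin{equation}\label{eq:moments}
\E[T(c)\mid u]=M_j(\nu(G),u,c),\qquad \Cov(T(c)\mid u)=\Lambda_j(\nu(G),u,c),
\end{equation}
where $M_j$ and $\Lambda_j$ are fixed functions, affine in $\nu$, whose coefficients are piecewise polynomial in $(u,c)$ over $\K$. To see this, note that the summands of $v$ and $w$ are independent unless $w\in B_{2L}(v)$. The unconditional mean and covariance are therefore sums over $v$ of terms determined by the $3L$-type of $v$. Conditioning changes only terms whose balls lie within distance $4L$ of $U_{j+1}$, so the correction is determined by the core. Lemma~\ref{lem:elementary}(a) gives the form of all these terms.

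The next lemma conditions on a slightly larger set than the one that determines $c$. This matters because a threshold can single out a node and so make its neighbors exceptional.

\begin{lemma}\label{lem:clt}
Let $0\le j\le J$, let $c$ be a measurable function of the features on $U_j$, and condition on the features $u$ on $U_{j+1}$. Along either sequence, let $m_n$ and $\Sigma_n$ be the conditional mean and covariance of $T(c)$. For almost every $u$:
\begin{enumerate}[label=(\alph*)]
\item $T(c)-m_n\in V(c)$ almost surely, for every $n$.
\item The least eigenvalue of $\Sigma_n$ on $V(c)$ tends to infinity, unless $V(c)=\{0\}$.
\item $\Sigma_n^{-1/2}(T(c)-m_n)$ converges in law to a standard Gaussian vector in $V(c)$. Here the inverse is taken on $V(c)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $v\notin U_{j+1}$, its type $\sigma$ is frequent and $B_{2L}(v)$ avoids $U_j$. Given the features on $U_j$, the vector $D_v$ therefore has second moment $\Gamma_\sigma(c)$. So it lies in $V(c)$ almost surely. Now resample the features outside $U_{j+1}$ one at a time. Every intermediate configuration has the original law. Hence two conditionally independent copies of $T(c)$ differ by an element of $V(c)$ almost surely. Averaging over one copy gives (a).

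(b) Since degrees are bounded, there are $k_n\to\infty$ such that we can select $k_n$ nodes of each frequent type, all outside $U_{j+2}$ and at pairwise distances greater than $2L$. No $L$-ball contains two selected nodes. Given all other features, $T(c)$ is thus a constant plus a sum of independent terms, one per selected node. The law of total covariance gives
\[
\Sigma_n\succeq\frac12\sum_{v\text{ selected}}\E[D_vD_v^\top\mid u]=\frac{k_n}{2}\,\Gamma(c).
\]

(c) We use the decomposition of \citet{hoeffding1948}. For nonempty sets $I$ of nodes outside $U_{j+1}$, put
\[
T_I=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\,\E[T(c)-m_n\mid u,R_{I'}].
\]
Given $u$, these vectors are centered and uncorrelated, and they sum to $T(c)-m_n$. By (a), they lie in $V(c)$. Only summands whose $L$-ball contains $I$ contribute to $T_I$. So the $T_I$ are uniformly bounded, and each set with $T_I\ne0$ meets a bounded number of the others.

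For a unit vector $\xi\in V(c)$, let $X_I=\xi^\top\Sigma_n^{-1/2}T_I$. Then $\sum_I\E X_I^2=1$. By (b), $|X_I|\le\varepsilon_n$ for all $I$, with $\varepsilon_n\to0$. We apply the normal approximation bound in \citet[Theorem~3.6]{ross2011}. For centered variables whose sum has variance one and whose dependency neighborhoods have size at most $D$, it bounds the Wasserstein distance between the sum and a standard Gaussian by
\[
C_D\Big(\sum_I\E|X_I|^3+\Big(\sum_I\E X_I^4\Big)^{1/2}\Big).
\]
Here this is at most $2C_D\varepsilon_n$. The Cram\'er--Wold theorem completes the proof.
\end{proof}

\begin{proposition}\label{prop:compare}
If $(G_n)$ and $(H_n)$ are matched, then $p(G_n)-p(H_n)\to0$.
\end{proposition}
\begin{proof}
Subsequences of matched sequences are matched, so it suffices to find one subsequence with this property.

\smallskip\noindent\textit{Part 1: the thresholds depend only on the core.}
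We claim that, after passing to a subsequence, there are finite sets $\mathcal C_j$, $0\le j\le J$, of polynomial maps over $\K$ from the features on $U_j$ to $\R^j$ such that
\begin{equation}\label{eq:freeze}
\Prob\big((c_1^*,\dots,c_j^*)=c(R_{U_j})\text{ for some }c\in\mathcal C_j\big)\to1
\end{equation}
along both sequences. For $j=0$ there is nothing to prove.

Suppose that \eqref{eq:freeze} holds for some $j<J$. Fix one of the two sequences and one $c\in\mathcal C_j$, padded with zeros to length $J$. Where $c$ gives the first $j$ thresholds, we have $c_{j+1}^*=\clip P_{j+1}(T(c))$. In the notation of Lemma~\ref{lem:clt}, consider
\[
Q_n(u,y)=P_{j+1}\big(m_n(u)+\Gamma(c(u))\,y\big),\qquad y\in\R^\ell .
\]
By \eqref{eq:moments}, the cube of values of $u$ has a finite semialgebraic partition, independent of $n$, on whose parts $m_n(u)$ and $\Gamma(c(u))$ are polynomial. Fix a part. There $Q_n$ is a fixed polynomial over $\K$ in $(\nu,u,y)$, evaluated at the integer vector $\nu$ of the $n$-th graph.

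View $Q_n$ as a polynomial in $y$ whose coefficients are polynomials in $u$. If $\K=\Q$, these have bounded degree and a common denominator. By Lemma~\ref{lem:elementary}(b), we may assume that each of them either is independent of $n$ or diverges for almost every $u$. In the other case of (M3), $u$ is empty and the same alternative holds by assumption. We distinguish two cases.

Suppose first that $Q_n(u,y)=f(u)$ depends on neither $n$ nor $y$. By Lemma~\ref{lem:clt}(a), $P_{j+1}(T(c))=f(u)$ almost surely on this part. Its truncation is $f(u)$, $\kappa$ or $-\kappa$.

Otherwise, some coefficient diverges, or the coefficient of a nonconstant monomial in $y$ is a fixed nonzero polynomial in $u$. Fix $u$ in this part outside a null set, and define $\widetilde Q_n(y)=P_{j+1}(m_n+\Sigma_n^{1/2}y)$ for $y\in V(c)$. By Lemma~\ref{lem:clt}(b), for large $n$,
\[
Q_n(u,y)=\widetilde Q_n\big(\Sigma_n^{-1/2}\Gamma(c)\,y\big),
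\qquad\text{and}\qquad \big\|\Sigma_n^{-1/2}\Gamma(c)\big\|\to0 .
\]
If $\|\widetilde Q_n\|$ were bounded along a subsequence, the constant coefficient of $Q_n(u,\cdot)$ would be bounded there and all other coefficients would tend to zero. This contradicts the case assumption, so $\|\widetilde Q_n\|\to\infty$. Lemmas~\ref{lem:clt}(c) and~\ref{lem:elementary}(c) now show that $|P_{j+1}(T(c))|\to\infty$ in probability, given $u$. Its truncation is therefore $\pm\kappa$ with conditional probability tending to one.

Repeat this for both sequences, all $c\in\mathcal C_j$ and all parts. Let $\mathcal C_{j+1}$ consist of the maps $(c,\kappa)$, $(c,-\kappa)$ and $(c,f)$ obtained in this way. Dominated convergence in $u$ gives \eqref{eq:freeze} for $j+1$.

\smallskip\noindent\textit{Part 2: a common formula for the acceptance probability.}
Let $u$ be the features on $U_{J+1}$, and put
\[
\mathcal A_c=\{T\in\mathcal A:\ \clip P_j(T)=c_j\text{ for all }j\in[J]\}.
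\]
By Lemma~\ref{lem:normal}, $T(c)\in\mathcal A_c$ if and only if $c=c^*$ and $F>0$. Distinct polynomial maps differ almost everywhere. So \eqref{eq:freeze} gives, along both sequences,
\[
p(G)=\sum_{c\in\mathcal C_J}\Prob\big(T(c(u))\in\mathcal A_{c(u)}\big)+o(1).
\]
For fixed $u$, the set $\mathcal A_{c(u)}$ is defined by the signs of finitely many polynomials. By Lemmas~\ref{lem:clt} and~\ref{lem:elementary}(c), we may replace $T(c(u))$ by $m_n+\Sigma_n^{1/2}Z$ at a cost of $o(1)$, where $Z$ is an independent standard Gaussian vector in $\R^\ell$. Integrating over $u$ yields
\begin{equation}\label{eq:Phi}
p(G)=\Phi(\nu(G))+o(1),\qquad
\Phi(\nu)=\sum_{c\in\mathcal C_J}\Prob\big((\nu,u,Z)\in E_c\big).
\end{equation}
Here $(\nu,u,z)\in E_c$ means that there is a symmetric positive semidefinite matrix $X$ with
\[
X^2=\Lambda_J(\nu,u,c(u))\qquad\text{and}\qquad M_J(\nu,u,c(u))+Xz\in\mathcal A_{c(u)} .
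\]
The sets $E_c$ are the same for both sequences. By the Tarski--Seidenberg theorem, they are semialgebraic over $\K$.

\smallskip\noindent\textit{Part 3: comparison.}
Since $E_c$ is defined by finitely many polynomials, there is $k$ such that every line meets every $E_c$ in at most $k$ intervals, counting points as intervals. The coordinates of $(u,Z)$ are independent. Replace one of them by an independent variable with finitely many rational values whose distribution function is uniformly within $\eta$ of the original. By conditioning on the other coordinates, each probability in \eqref{eq:Phi} changes by at most $2k\eta$, for every $\nu$.

Do this for all coordinates in turn. For any $\varepsilon>0$, we obtain a function $\Phi_\varepsilon$ that is uniformly within $\varepsilon$ of $\Phi$ and depends only on the signs of finitely many polynomials over $\K$ in $\nu$. By (M2), $\Phi_\varepsilon(\nu(G_n))=\Phi_\varepsilon(\nu(H_n))$ for large $n$. Hence $\limsup_n|p(G_n)-p(H_n)|\le2\varepsilon$ along our subsequence, and $\varepsilon$ is arbitrary.
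\end{proof}

A compactness argument turns this statement about sequences into one about all graphs.

\begin{proposition}\label{prop:tame}
For every rational PENN, $p$ is a uniform limit of count step functions on $\G$.
\end{proposition}
\begin{proof}
There are countably many count-definable properties. List them as $\mathcal P_1,\mathcal P_2,\dots$, and suppose that the claim fails. Then there is $\varepsilon>0$ such that, for each $n$, the function $p$ varies by more than $\varepsilon$ on some cell of the partition generated by $\mathcal P_1,\dots,\mathcal P_n$. Choose $G_n$ and $H_n$ in this cell with $|p(G_n)-p(H_n)|>\varepsilon$. We show that a subsequence is matched, contradicting Proposition~\ref{prop:compare}.

Condition (M2) follows from Lemma~\ref{lem:balls}, and (M3) holds because $\K=\Q$. For (M1), pass to a subsequence along which the count of each $2L$-type in $G_n$ is constant or tends to infinity. Every condition $\nu_\tau(G)=k$ is count-definable. So the same types have divergent counts along $(H_n)$, and the other counts eventually agree. Declare the divergent types frequent.

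The cores then have at most $r_0$ nodes, for some constant $r_0$. Each component of a core contains a rare node $v$. Whether a node is rare, and whether it lies in the core, is determined by its $2L(J+4)$-type. Thus the marked component of $v$ is determined by the $r$-type of $v$, where $r=r_0+2L(J+4)$.

The $r$-types with a rare root have bounded counts, so these counts agree in $G_n$ and $H_n$ for large $n$. They determine the number of marked components of each isomorphism class. The two cores are therefore isomorphic. There are finitely many possible cores, so a further subsequence satisfies (M1).
\end{proof}

\section{Construction of the Networks}\label{app:construct}

Both constructions use scalar random features.

\begin{proposition}\label{prop:construct}
For every count step function $s$ with rational values, there is a rational PENN with $F(G,R)=s(G)$ for all $G\in\G$ whenever the $R_v$ are pairwise distinct.
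\end{proposition}
\begin{proof}
By Lemma~\ref{lem:balls}, $s$ is determined by the signs of finitely many integer polynomials in $\nu_r$, for some $r$. We use $R_v$ as the identifier of $v$.

First, each node learns the identifiers of its neighbors. It stores two bounds, initially $a=-1$ and $b=2$. In each layer it sums $(1,R_w)$ over its neighbors $w$ with $a<R_w<b$. If there are at least two, it replaces $a$ by their mean. This keeps the largest of them and discards at least one. If there is exactly one, it records that identifier, assigns it to $b$, and resets $a=-1$. The list is complete after $\Delta^2$ layers. All these operations are piecewise linear, because we only divide by integers in $[\Delta]$.

A message can now place the state of the sender in the slot given by its position in the receiver's list. The sum of the messages then contains all neighboring states separately. After $r$ further layers, $v$ knows the identifiers, colors and neighbor lists of all nodes within distance $r$. Finitely many equality tests give its $r$-type $\tau(v)$.

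If all nodes know a number $y$, the readout
\[
\sum_v y\,\mathbf 1\{\tau(v)=\tau\}=y\,\nu_\tau(G)
\]
multiplies it by a count. Finitely many layers therefore compute all required monomials, and each node finds the level set of $s$ that contains $G$. The last readout sums the one-hot encoding of this level set. The map $\omega$ finds the positive coordinate and returns the corresponding value.
\end{proof}

\begin{proposition}\label{prop:reluconstruct}
Every polynomial in $1/|G|$ and the densities $\sub(K,G)/|G|$ of connected graphs $K$ is size-uniformly approximable by ReLU PENNs.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:balls}, the function equals $\Psi(\nu_r(G)/N,1/N)$ for a polynomial $\Psi$. Divide $[0,1]$ into $M$ equal bins. A ReLU network maps $R_v$ to the one-hot code of its bin, exactly outside a set of measure $1/M$. Call $v$ good if all nodes of $B_{r+1}(v)$ have exact and distinct codes. A node fails to be good with probability at most $C/M$, where $C$ depends only on $\Delta$ and $r$.

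Each node keeps a $0/1$ table of the bin--color pairs and the pairs of adjacent bins that it has seen. Tables are merged by summing and truncating at one. After $r+1$ layers, the table of a good node and its own code determine its $r$-type. These data take finitely many values, so a ReLU network can map them to the one-hot code of the type. We truncate its outputs to $[0,1]$. The readout then provides $N$ and numbers $\hat\nu_\tau\in[0,N]$ with $\E|\hat\nu_\tau-\nu_\tau(G)|\le CN/M$.

For $y\in[0,N]$, the ReLU expression
\[
\frac1k\sum_{i=0}^{k-1}\min\{1,\max\{0,\,ky-iN\}\}
\]
is within $1/k$ of $y/N$. Apply it to $y=1$ and to each $y=\hat\nu_\tau$, and follow it by a ReLU network that approximates $\Psi$ uniformly on the unit cube. For large $M$ and $k$, Markov's inequality gives the claim.
\end{proof}

\end{document}
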